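# Covariate Shift Changes the Minimax Rate of Locally Private Regression with Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

One approach to locally differentially private (LDP) regression grows a decision tree on a small public sample and fits its leaves on private data. The two samples often come from different populations, and a bounded density ratio between them is usually considered harmless. We show that it can change the minimax exponent.

Let the regression function be $\alpha$-Hölder in $s$ unknown coordinates out of $d$, where $d$ is too large for the private data to find them. The design is unknown and may be dependent. We determine the minimax risk over fully interactive protocols, up to logarithmic factors, for every public sample size $n_q$. Under a small shift, not knowing the coordinates costs $n_q^{-4\alpha/(4\alpha+s)}$. Above a constant threshold on the shift, whose order we identify, there is a further cost $n_q^{-8\alpha/(4\alpha+3s)}$, which dominates when $s>4\alpha$.

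Above the threshold, one tree chosen by a new four-point criterion is optimal. Below it, trees grown on public data alone can be polynomially suboptimal, and the optimal rate is attained by boosting with private feedback.

## 1 Introduction

Local differential privacy requires each data holder to randomize their record before releasing it. Its statistical cost is high. The squared error for $\alpha$-Hölder regression in $s$ variables rises from $n^{-2\alpha/(2\alpha+s)}$ to $(n\varepsilon^2)^{-\alpha/(\alpha+s)}$ [5, 11]. Sparse estimation becomes impossible once the dimension exceeds $n\varepsilon^2$ [8, 9].

Ma, Zhang, Cai and Yang [18] proposed the locally differentially private decision tree (LPDT), which takes its partition from public data and its leaf values from private data. It performs well on high-dimensional data even when the two populations differ, and they attribute this to the public sample finding the relevant features. Their theory allows a bounded ratio between the two feature distributions, but its rate does not reflect any feature selection.

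Related minimax analyses find that combining the samples is no better, in order, than using the better one [15, 17, 20]. Real gains are known for select-then-estimate tasks [3] and for shared linear representations [21]. The authors of [3] leave the effect of differing populations open.

This paper studies the setting that the experiments of [18] suggest: there are many features, few of them matter, and the public design is shifted. We ask how much public data is needed, whether the shift matters, and whether the tree should be grown on public data alone. In ordinary nonparametric learning, a bounded density ratio affects only constants [14]. Here it affects the exponent and also determines which kind of algorithm is optimal.

Roughly, fitting a tree with $K$ leaves takes $K$ public records, and choosing it takes $K^{3/4}$. Feedback from the private data reduces the requirement to $K^{1/2}$, but only if the shift is small.

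Our contributions are the following.

(i) We determine the minimax rate on both sides of a threshold in the shift, and we locate the threshold up to a constant factor (Theorem 3.5). The lower bounds cover fully interactive protocols.

(ii) We give a criterion that compares two trees without estimating the error of either. It satisfies an oracle inequality that remains informative when most leaves contain no public record (Theorem 3.6).

(iii) We prove that this criterion is optimal among rules that use only public data (Theorem 3.7). This also gives the non-private minimax rate of feature selection with noisy labels and an unknown dependent design.

(iv) We give a private boosting algorithm that beats this rate under a small shift.

## 2 Methodology

Section 2.1 fixes the setting and Section 2.2 recalls the privacy mechanism. Section 2.3 introduces the selection criterion, and Section 2.4 states the two algorithms.

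### 2.1 Preliminaries

**Notations.** A record is $O=(X,Y)\in[0,1]^d\times[-1,1]$. The private sample consists of $n$ i.i.d. records from $\mathrm P$. The public sample $D^{pub}$ is independent of it and consists of $n_q\ge1$ i.i.d. records from $\mathrm Q$. Both distributions have the regression function $f^*(x)=\mathbb E(Y\mid X=x)$. The excess least squares risk of $f$ is $\|f-f^*\|_{\mathrm P}^2$, where $\|\cdot\|_{\mathrm P}$ is the $L_2(\mathrm P_X)$ norm.

We take $\varepsilon\in(0,1]$ and set
$$N=n\varepsilon^2,\qquad \Lambda=\log(3dn_q).$$
We write $[k]=\{1,\dots,k\}$, and $\operatorname{clip}$ denotes projection onto $[-1,1]$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the parameters $s,\alpha,c_L,\underline c,\overline c,\tau$ of Section 3.2.

Let $\pi$ be a partition with $K$ cells. Put $k_\pi(x,x')=K$ if $x$ and $x'$ share a cell, and $k_\pi(x,x')=0$ otherwise. For $x$ in a cell $A$, let $w_\pi(x)=K\,\mathrm Q_X(A)$, and let $\bar u_\pi(x)$ be the $\mathrm Q_X$-average of a function $u$ over $A$. The approximation error of $\pi$ is
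$$e(\pi)=\|f^*-\bar f^*_\pi\|_{\mathrm Q}^2 .$$
Given $0<\underline c\le1\le\overline c$, we call $\pi$ *regular* if $\underline c\le w_\pi\le\overline c$ holds $\mathrm Q_X$-almost surely. Cells of mass zero are allowed.

For $S\subset[d]$ with $|S|=s$, let $\pi_{S,\ell}$ be the tree partition that halves each coordinate in $S$ exactly $\ell$ times. It has $K=2^{\ell s}$ leaves. Write $\Pi_\ell=\{\pi_{S,\ell}:|S|=s\}$.

**Definition 2.1** (Local differential privacy). A protocol has finitely many steps. At each step the curator chooses a data holder and a randomizer, using $D^{pub}$, a random seed and all earlier messages. A holder may be queried repeatedly. Given $D^{pub}$ and the private records $o_1,\dots,o_n$, the transcript $t$, which includes the seed, has a density of the form $\prod_i r_i(t\mid o_i)$. The protocol is *$\varepsilon$-LDP* if $r_i(t\mid o)\le e^\varepsilon r_i(t\mid o')$ for all $i,t,o,o'$ and all $D^{pub}$. An estimator is a measurable function of $D^{pub}$ and $t$.

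### 2.2 Privacy mechanism for tree partition

We use the Laplace mechanism of [5]. Given $\pi$, a holder releases
$$\Big(\mathbf 1\{X\in A\}+\tfrac4\varepsilon\xi_A,\ \ Y\mathbf 1\{X\in A\}+\tfrac4\varepsilon\xi'_A\Big)_{A\in\pi},\tag{1}$$
where the $\xi_A,\xi'_A$ are independent standard Laplace variables. Averaging over $n_1$ holders gives unbiased estimates $\hat p_A,\hat\nu_A$ of $p_A=\mathrm P_X(A)$ and $\nu_A=\int_Af^*\,d\mathrm P_X$. Each has variance at most $33/(n_1\varepsilon^2)$.

### 2.3 Tree selection by four-point comparison

Let $h$ be a function of $l$ records. Take an odd number $B$ of disjoint public batches, each made of $l$ groups of $m$ records. In each batch, average $h$ over the $m^l$ tuples whose $i$-th record comes from the $i$-th group. Let $\operatorname{med}(h)$ be the median of these $B$ averages.

For two partitions $\pi,\pi'$ with $K$ cells each, define
$$h_{\pi,\pi'}=k_{\pi'}(X_1,X_2)\,k_\pi(X_2,X_3)\,k_{\pi'}(X_3,X_4)\,(Y_2-Y_3)(Y_1-Y_4).\tag{2}$$
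Records 2 and 3 share a leaf of $\pi$, so $\pi$ predicts no difference between their labels. Records 1 and 4 supply the difference that $\pi'$ predicts. A positive correlation between the two differences is evidence against $\pi$.

Given a finite family $\Pi$, we use the same batches for all pairs and set
$$\hat T(\pi,\pi')=\operatorname{med}(h_{\pi,\pi'}-h_{\pi',\pi}),\qquad \hat\pi\in\operatorname*{arg\,min}_{\pi\in\Pi}\ \max_{\pi'\in\Pi}\hat T(\pi,\pi').\tag{3}$$

### 2.4 Decision trees with local differential privacy

The first algorithm has the same architecture as LPDT.

> **Algorithm 1: Select and fit.** *Parameters:* $\ell$, $B$, and a choice of private or public leaves.
>
> 1. Select $\hat\pi\in\Pi_\ell$ by (3), with $m=\lfloor n_q/(8B)\rfloor$.
> 2. For private leaves, compute $\hat p_A,\hat\nu_A$ by (1) from all $n$ holders. For public leaves, compute the corresponding noiseless averages over the unused public records.
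> 3. Output $\operatorname{clip}(\hat\nu_A/\hat p_A)$ on each $A\in\hat\pi$, or $0$ if $\hat p_A=0$.

The second algorithm is a form of boosting [10]. It scores a tree against the current fit $F$ using
$$g_{\pi,F}=\tfrac12k_\pi(X_1,X_2)\big[(Y_1-F(X_1))^2+(Y_2-F(X_2))^2-(Y_1-Y_2)^2\big].\tag{4}$$

> **Algorithm 2: Boosting with private feedback.** *Parameters:* $\ell$, $B$, $J$.
>
> Set $F=0$ and $\gamma=1/(4\overline c)$. Repeat the following steps $J$ times, then output $F$.
>
> 1. On fresh public records, with $m=\lfloor n_q/(2BJ)\rfloor$, choose $\hat\pi\in\Pi_\ell$ maximizing $\operatorname{med}(g_{\pi,F})$.
> 2. Compute $\hat p_A,\hat\nu_A$ for $A\in\hat\pi$ by (1) from $n_1=\lfloor n/J\rfloor$ fresh holders.
> 3. On each $A\in\hat\pi$, replace $F$ by $\operatorname{clip}\big(F+\gamma K(\hat\nu_A-\hat p_AF)\big)$.

## 3 Theoretical results

We state the privacy guarantee in Section 3.1 and the minimax rates in Section 3.2. Section 3.3 treats selection from public data alone and compares the results with earlier work. Section 3.4 discusses computation. All proofs are in the appendix.

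### 3.1 Privacy guarantee

**Theorem 3.1.** *Algorithms 1 and 2 are $\varepsilon$-LDP. Each holder sends at most one message, and Algorithm 1 is non-interactive.*

### 3.2 Minimax convergence rates

**Assumption 3.2.** For some $\alpha\in(0,1]$ and some unknown $S^*\subset[d]$ with $|S^*|=s$,
$$|f^*(x)-f^*(x')|\le c_L\max_{i\in S^*}|x^i-x'^i|^\alpha\quad\text{for all }x,x'.$$

**Assumption 3.3.** Every partition in $\bigcup_{\ell\ge0}\Pi_\ell$ is regular.

**Assumption 3.4.** For some $\tau\ge1$, we have $\tau^{-1}\mathrm Q_X\le\mathrm P_X\le\tau\mathrm Q_X$.

Assumption 3.3 is the cellwise strong density condition, imposed only on $s$-dimensional marginals. It requires no smoothness of the design and allows strong dependence among the features. Assumption 3.4 implies the cellwise similarity condition of [18] for every partition, so our lower bounds also hold under that condition.

Let $\mathfrak R$ be the infimum, over all $\varepsilon$-LDP protocols and estimators, of $\sup\mathbb E\|\hat f-f^*\|_{\mathrm P}^2$. The supremum runs over all pairs $(\mathrm P,\mathrm Q)$ satisfying the three assumptions. Define
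$$\psi_{\rm fit}=\min\Big\{N^{-\frac{\alpha}{\alpha+s}},\ n_q^{-\frac{2\alpha}{2\alpha+s}}\Big\},\qquad \psi_2=n_q^{-\frac{4\alpha}{4\alpha+s}},\qquad \psi_4=n_q^{-\frac{8\alpha}{4\alpha+3s}}.$$

**Theorem 3.5.** *Let $\underline c\le1/4$ and $\overline c\ge2^{s+1}$. There are an absolute constant $C_0$ and a constant $C_1$ such that the following holds for all $n,n_q\ge1$, $\varepsilon\in(0,1]$ and $d\ge C_1(1+N)$.*

*(a) (Small shift.) If $\overline c\,(\tau^2-1)^2\le\underline c/20$, then*
$$\Lambda^{-4}(\psi_{\rm fit}+\psi_2)\ \lesssim\ \mathfrak R\ \lesssim\ \Lambda^2(\psi_{\rm fit}+\psi_2).$$

*(b) (Larger shift.) If $\overline c\,(1-1/\tau)^2\ge C_02^s$, then*
$$\Lambda^{-4}(\psi_{\rm fit}+\psi_2+\psi_4)\ \lesssim\ \mathfrak R\ \lesssim\ \Lambda^2(\psi_{\rm fit}+\psi_2+\psi_4).$$

*The upper bounds hold for every $d\ge s$. Algorithm 1 attains the upper bound in (b) for every $\tau$.*

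For fixed $s$ and $\underline c$, the transition occurs at $\tau-1\asymp\overline c^{\,-1/2}$, with constants independent of $\overline c$ and $\tau$. Thus $\tau=1$ always falls under (a), while every $\tau>1$ falls under (b) once $\overline c$ is a large enough constant.

The term $\psi_4$ dominates $\psi_2$ when $s>4\alpha$. For this case, Table 1 gives the public sample size that is necessary and sufficient for the rate $N^{-\alpha/(\alpha+s)}$ of a private learner who knows $S^*$.

*Table 1: Public records needed when $s>4\alpha$, up to powers of $\Lambda$.*

| Setting | $n_q$ | Limit of the exponent as $s/\alpha\to\infty$ |
|---|---|---|
| Public data alone | $N^{(2\alpha+s)/(2\alpha+2s)}$ | $1/2$ |
| Both samples, larger shift | $N^{(4\alpha+3s)/(8\alpha+8s)}$ | $3/8$ |
| Both samples, small shift | $N^{(4\alpha+s)/(4\alpha+4s)}$ | $1/4$ |

Private data alone give no polynomial rate, as the case $n_q=1$ shows. Hence, when $d$ is polynomial in $N$, the combination can beat both samples polynomially under every bounded shift.

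The transition has a simple cause. When leaves outnumber public records, the evidence about a tree comes from the few records that share a leaf. Under a dependent design, wrong trees carry part of the signal and can imitate the right tree on all pairs and triples of records. If the shift is small, the private data learn that part of the signal and subtract it, after which pairs suffice. A larger shift can make that part average to zero under $\mathrm P$. The private data then have nothing to subtract, and quadruples are needed.

### 3.3 Choosing a tree from public data alone

The next result needs neither smoothness nor sparsity.

**Theorem 3.6.** *Let $\Pi$ be any finite family of regular partitions with $K$ cells each. With probability at least $1-|\Pi|e^{-B/8}$, the rule (3) satisfies*
$$e(\hat\pi)\ \lesssim\ \min_{\pi\in\Pi}e(\pi)+\frac{\sqrt K}{m}+\frac{K^{3/2}}{m^2}.$$

In the sparse model, this finds $s$ features whose approximation error is $O(\Lambda^2(\psi_2+\psi_4))$. No rule does substantially better, even if it may keep a constant fraction of all features.

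**Theorem 3.7.** *Let $\underline c\le1/4$ and $\overline c\ge C_02^s$. There is $c>0$ such that every possibly randomized rule $\hat S=\hat S(D^{pub})\subset[d]$ with $|\hat S|\le cd$ satisfies*
$$\sup_{\mathrm Q}\ \mathbb E\inf_F\|F-f^*\|_{\mathrm Q}^2\ \gtrsim\ \Lambda^{-4}(\psi_2+\psi_4).$$
*Here $F$ ranges over functions of the coordinates in $\hat S$, and $\mathrm Q$ over distributions satisfying Assumptions 3.2 and 3.3.*

Theorem 3.7 applies to every tree with at most $cd$ leaves that is grown on public data, however its leaves are fitted. Such trees pay $\psi_4$ even when $\mathrm P=\mathrm Q$, while Algorithm 2 does not. In regime (b), by contrast, the architecture of LPDT with the criterion (3) is minimax optimal up to logarithms.

We now compare with the closest work.

- **Feature selection.** Beretta, Harms and Koch [4] show that about $\sqrt K$ records suffice to select features with $K$ joint values under any design, when labels are noiseless. Comminges and Dalalyan [7] allow noise but assume a known design. Theorem 3.7 shows that noise and an unknown dependent design together create the extra term $\psi_4$.
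- **Testing.** The term $\psi_2$ is the classical squared testing rate [13]. Rough designs are known to slow the estimation of quadratic functionals [2, 19].
- **Techniques we borrow.** Statistics on four records per cell, and lower bounds that match three moments, come from conditional independence testing [6]. Rule (3) is a median-of-means tournament [16]. Lemma A.5 is a form of the information bounds in [1, 8, 9].

To our knowledge, the chain statistic (2) for non-nested partitions, the use of private feedback to remove $\psi_4$, and the dependence of the exponent on $\tau$ are new.

### 3.4 Complexity analysis

A batch average of (2) or (4) takes $O(m)$ cell lookups, by accumulating cell sums along the chain. Scoring all candidates therefore takes $O(d^{2s}n_q)$ lookups in Algorithm 1 and $O(d^sn_q)$ in Algorithm 2. Both algorithms run in polynomial time for fixed $s$. Each holder sends $2K$ numbers, and Algorithm 2 uses $O(\Lambda)$ rounds.

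## 4 Conclusion

In high-dimensional LDP regression, a public sample far too small to estimate the regression function accurately can still guide the private sample to the rate for known features. The required size depends polynomially on whether the covariate shift lies below or above a constant threshold. Above it, one publicly selected tree is optimal. Below it, using private feedback in the selection can give a faster rate.

## 5 Limitations and broader impact

The rates are sharp only up to powers of $\Lambda$, and the threshold only up to a factor depending on $s$ and $\underline c$. We treat $\alpha\le1$, $\varepsilon\le1$ and known class parameters. The lower bounds $\psi_2$ and $\psi_4$ in Theorem 3.5 need $d\gtrsim N$, and the intermediate dimensions remain open.

The hard designs have gaps in their support, as Assumption 3.3 permits. We do not know whether $\psi_4$ persists when all $s$-dimensional marginal densities are bounded below on the whole cube. Finally, the public records receive no privacy protection.

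# Appendix

Appendix A states the lemmas. Appendix B proves the theorems and then the lemmas.

## A Error analysis

Expanding the square in each cell gives, for independent $X,X'\sim\mathrm Q_X$,
$$\mathbb E\big[k_\pi(X,X')(u(X)-u(X'))^2\big]=2\int w_\pi(u-\bar u_\pi)^2\,d\mathrm Q_X.\tag{5}$$
For a fit $F$ with $|F|\le1$, put $r=f^*-F$ and $V(\pi)=\int w_\pi(f^*-\bar f^*_\pi)^2d\mathrm Q_X$. The squared labels cancel in (4), so (5) gives
$$\Gamma(\pi):=\mathbb E g_{\pi,F}=\int w_\pi r^2\,d\mathrm Q_X-V(\pi).\tag{6}$$

**Lemma A.1** (Bounding of sampling error). *Let $h$ be a bounded function of $l$ records, and write $h_I=\mathbb E[h\mid O_i,\,i\in I]$. With probability at least $1-e^{-B/8}$,*
$$|\operatorname{med}(h)-\mathbb Eh|^2\le4\sum_{\emptyset\ne I\subset[l]}m^{-|I|}\,\mathbb Eh_I^2.$$

**Lemma A.2** (Bounding of leaf error). *Under Assumption 3.4, and conditionally on a regular $\hat\pi$, the expected excess risk of Algorithm 1 is $O(e(\hat\pi)+K^2/N)$ with private leaves and $O(e(\hat\pi)+K/n_q)$ with public leaves.*

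**Lemma A.3** (Progress under $\mathrm Q$). *Let Assumption 3.3 hold and fix $F$. With probability at least $1-|\Pi_\ell|e^{-B/8}$, step 1 of Algorithm 2 gives*
$$\Gamma(\hat\pi)\ge\frac{\underline c}2\|r\|_{\mathrm Q}^2-C\Big(\min_{\pi\in\Pi_\ell}e(\pi)+\frac{\sqrt K}m\Big).$$

**Lemma A.4** (Transfer of progress to $\mathrm P$). *Let $\pi$ be regular, and let Assumption 3.4 hold with $t:=\tau^2-1\le1/2$. Put $u=K(\nu_A-p_AF)$ on each $A\in\pi$. Then*
$$\|r\|_{\mathrm P}^2-\|r-\gamma u\|_{\mathrm P}^2\ge\gamma\big[(1+t^2)\Gamma(\pi)-5t^2\,\overline c\,\|r\|_{\mathrm Q}^2\big].$$

The lower bounds use two more lemmas.

**Lemma A.5** (Bounding of private information). *Fix $D^{pub}$ and an $\varepsilon$-LDP protocol. Let $d\mathrm P_j=(1+h_j)\,d\mathrm P_0$, $j\in[M]$, be probability measures, where the $h_j$ are orthogonal in $L_2(\mathrm P_0)$ and have squared norms at most $H$. Let $\mathbb M_j$ be the law of the transcript when the private records come from $\mathrm P_j$. Then*
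$$\sum_{j=1}^M\mathrm{KL}(\mathbb M_0\,\|\,\mathbb M_j)\le3HN.$$

Consider a finitely supported random triple $(\rho,\rho',\phi)$, where $\rho,\rho'$ are probability vectors on $[L]$ and $\phi\in[-1,1]^L$. Independently, let $\sigma$ be a uniform sign and let $\theta$ be an independent copy of $\sum_z\rho(z)\phi(z)$. Given all of these, draw $k$ i.i.d. pairs $(Z,Y)\in[L]\times\{\pm1\}$ with $Z\sim\rho$. Let $\mathcal A_k$ be their unconditional law when $Y$ has conditional mean $a\sigma\phi(Z)$. Let $\mathcal B_k$ be their unconditional law when it has conditional mean $a\sigma\theta$.

We call the triple a *local model of order $k_0$* if:

- **(L1)** $\rho\ge1/(4L)$ and $\rho'\ge\rho/2$ entrywise;
- **(L2)** $\sum_z\rho'(z)\phi(z)=0$, and $\phi$ is non-constant with positive probability;
- **(L3)** $\mathcal A_k=\mathcal B_k$ for all $k<k_0$ and all $a\in[0,1]$.

For example, $L=2$, $\rho=\rho'=(\frac12,\frac12)$ and $\phi=(1,-1)$ form a local model of order 2.

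**Lemma A.6** (Moment matching). *There is an absolute constant $L_0\ge256$ such that, for every even $L\ge L_0$, there is a local model of order 4 on $[L]$ with $|\rho'/\rho-1|\le8/\sqrt L$.*

## B Proofs

### B.1 Proof of Theorem 3.1

Before noise is added, the vector in (1) has $\ell_1$ norm at most 2. Its $\ell_1$ sensitivity is therefore at most 4, and its noisy densities under any two records have ratio at most $e^\varepsilon$. Each holder is queried at most once, with a partition determined by the public data and earlier messages. In Algorithm 1 the partition depends on the public data only. ∎

### B.2 Proof of Theorem 3.5: upper bounds

Let $\psi$ be the largest term of the claimed rate, so that $1/n_q\le\psi\le1$. Choose the largest $\ell$ with $K\le\psi^{-s/(2\alpha)}$. Then
$$\min_{\pi\in\Pi_\ell}e(\pi)\le c_L^2K^{-2\alpha/s}\lesssim\psi,\qquad \frac{\sqrt K}{n_q}\le\psi_2 .$$
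In case (b) we also have $K^{3/2}/n_q^2\le\psi_4$. If $\psi_{\rm fit}=N^{-\alpha/(\alpha+s)}$, then $K^2/N\le\psi_{\rm fit}$. Otherwise $K/n_q\le\psi_{\rm fit}$.

Take an odd $B\asymp\Lambda$ with $d^se^{-B/8}\le1/n_q$, and take $J$ to be a large multiple of $\Lambda$. If the algorithm used below has $m=0$ or $n_1=0$, then $\Lambda^2\psi\gtrsim1$ and the zero estimator suffices.

*Case (b).* Use Algorithm 1, with private leaves exactly when $\psi_{\rm fit}=N^{-\alpha/(\alpha+s)}$. Here $m\asymp n_q/\Lambda$. Theorem 3.6 and Lemma A.2 bound the risk by $C\Lambda^2\psi$. The failure event contributes at most $4/n_q$.

*Case (a).* If $\psi_{\rm fit}=n_q^{-2\alpha/(2\alpha+s)}$, then $\psi_4\le\psi_{\rm fit}$ and the preceding bound applies. Otherwise use Algorithm 2.

Condition on the past and on the partition chosen in the current round. The update is unbiased before clipping, and clipping does not increase the error. The new residual $r^+$ therefore satisfies
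$$\mathbb E\|r^+\|_{\mathrm P}^2\le\|r-\gamma u\|_{\mathrm P}^2+\frac{CK^2}{n_1\varepsilon^2}.$$
The hypothesis of (a) gives $t\le1/2$ and $5t^2\overline c\le\underline c/4$. Combine Lemmas A.3 and A.4 with $\|r\|_{\mathrm Q}^2\ge\|r\|_{\mathrm P}^2/\tau$, and take expectations:
$$\mathbb E\|r^+\|_{\mathrm P}^2\le\Big(1-\frac{\gamma\underline c}{4\tau}\Big)\mathbb E\|r\|_{\mathrm P}^2+C\Big(\psi+\frac{\sqrt K}m+\frac{K^2}{n_1\varepsilon^2}+\frac1{n_q}\Big).$$
Since $m\asymp n_q/\Lambda^2$ and $n_1\asymp n/\Lambda$, the last term is $O(\Lambda^2\psi)$. After $J$ rounds, the initial error contributes at most $1/n_q$. ∎

### B.3 Proof of Theorem 3.5: lower bounds

All labels in this proof take values $\pm1$. Divide $[0,1]^s$ into cubes of side $1/q$. The *core* of a cube $A$ is the concentric cube of half its side. Put $\chi_A(x)=\min\{1,4q\operatorname{dist}_\infty(x,\partial A)\}$ on $A$, and $\chi_A=0$ elsewhere. Thus $\chi_A=1$ on the core.

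Let $a=c_1q^{-\alpha}$, where $c_1\le\min(1/2,c_L/4)$ is a small constant. Any function $a\sum_At_A\chi_A$ with $|t_A|\le1$ is bounded by $a$ and is $4aq$-Lipschitz. Its $\alpha$-Hölder constant is therefore at most $4c_1\le c_L$.

**The term $\psi_{\rm fit}$.** Take $\mathrm P=\mathrm Q$ with uniform design. Let $f_\sigma=a\sum_A\sigma_A\chi_A$ on the first $s$ coordinates, with independent uniform signs $\sigma_A$. Let $q$ be the least integer with $q^{2\alpha+s}\ge n_q$ and $q^{2\alpha+2s}\ge N$, and put $K=q^s$.

Flipping $\sigma_A$ multiplies the density of a record by $1+h_A$, where $h_A=-2a\sigma_Ay\chi_A/(1+yf_\sigma)$. These functions have disjoint supports and squared norms at most $16a^2/K$. Consider the divergence between the laws of all observations before and after a flip. By the chain rule, $\mathrm{KL}\le\chi^2$ and Lemma A.5, its average over $A$ is at most
$$16a^2\Big(\frac{n_q}K+\frac{3N}{K^2}\Big)\le64c_1^2.$$
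Assouad's argument [22, Section 2.7] bounds the Bayes risk below by $\frac{a^2}2\sum_A\|\chi_A\|_{\mathrm P}^2(1-\mathrm{TV}_A)$. Here $\mathrm{TV}_A$ is the total variation distance caused by flipping $\sigma_A$, averaged over $\sigma$. For small $c_1$, Pinsker's inequality gives $\mathfrak R\gtrsim a^2\asymp\psi_{\rm fit}$.

**The terms $\psi_2$ and $\psi_4$.** For $k_0=2$, use the example before Lemma A.6. For $k_0=4$, use Lemma A.6 with the least power of two $L\ge L_0(1-1/\tau)^{-2}$, and set $C_0=2L_0$. Under the corresponding hypotheses, both models satisfy
$$2^sL\le\overline c,\qquad \tau^{-1}\le\rho'/\rho\le\tau.$$
We show that $\mathfrak R\gtrsim\Lambda^{-4}\psi_{k_0}$.

*Step 1: the prior.* Let $b=C_2\Lambda$ for a large constant $C_2$, and let $R\in[b^2,2b^2)$ be a power of two. Let $q_0$ be the least power of two with $q_0^{4\alpha+(k_0-1)s}\ge n_q^{k_0}$. Put
$$q=LRq_0,\qquad G=\frac{q^s}{LR}\ge q_0^s .$$
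Then $q\le4Lb^2n_q^2$ and $a^2\gtrsim\Lambda^{-4}\psi_{k_0}$.

Split the coordinates into $M=\lfloor d/s\rfloor$ blocks of size $s$. If coordinates remain, complete them to one more block by adding coordinates that the protocol and estimator ignore. That block is generated like the others and is never the relevant one.

Draw the following independently:

- a copy $(\rho_{iw},\rho'_{iw},\phi_{iw})$ of the local model for each block $i$ and each $w\in[G]$;
- a uniform sign $\sigma_w$ and a copy $\theta_w$ of $\theta$ for each $w$;
- a uniform bijection $\beta_i$ from $[G]\times[L]\times[R]$ onto the $q^s$ cubes, for each block $i$.

Define $\mathrm Q_X$ as follows. Draw $W$ uniformly from $[G]$. Given $W$, and independently for each block $i$, draw $Z_i\sim\rho_{iW}$ and a uniform $U_i\in[R]$. Then place block $i$ uniformly in the core of $\beta_i(W,Z_i,U_i)$. Given the bijections, $W$ and all the $Z_i$ are functions of $X$.

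Under *hypothesis $j\in[M]$*, the function $f^*$ depends only on block $j$. It equals $a\sigma_w\phi_{jw}(z)\chi_A$ on the cube $A=\beta_j(w,z,u)$. The design $\mathrm P_X$ is defined like $\mathrm Q_X$, except that $Z_j\sim\rho'_{jW}$. Assumption 3.2 holds. Assumption 3.4 holds because $d\mathrm P_X/d\mathrm Q_X=\rho'_{jW}(Z_j)/\rho_{jW}(Z_j)$.

We also use a reference *hypothesis 0*, which need not belong to the class. Under it, both designs equal $\mathrm Q_X$, public labels have conditional mean $a\sigma_W\theta_W$, and private labels have conditional mean zero.

Write $\mathbb E_j$ for expectation under hypothesis $j$, including the prior. Let $\omega_{-j}$ consist of all the bijections and all $\rho_{iw}$ with $i\ne j$.

*Step 2: Assumption 3.3 holds with high prior probability.* Fix all the $\rho_{iw}$. If $S$ is a block, each cube $A$ of side $1/q$ has $q^s\mathrm Q_X(A)=L\rho_{iw}(z)\in[1/4,L]$ for the corresponding $(w,z)$.

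Otherwise $S$ meets $v\ge2$ blocks $i_1,\dots,i_v$, in $s_1,\dots,s_v$ coordinates. Fix a cube $A$ of side $1/q$ in the coordinates $S$. Let $p_t(w)$ be the probability, given $W=w$, that block $i_t$ meets the constraints of $A$. Put
$$\Sigma_t=\frac1G\sum_w\prod_{t'\le t}p_{t'}(w),\qquad\text{so that }\Sigma_0=1\text{ and }\Sigma_v=\mathrm Q_X(A).$$

For each $w$, the number of pairs $(z,u)$ for which $\beta_{i_1}(w,z,u)$ meets the constraints is hypergeometric with mean $LRq^{-s_1}\le1$. It exceeds $b$ with probability at most $(e/b)^b\le e^{-b}$. Hence $\max_wp_1(w)\le b/R\le1/b$, except with probability $q^se^{-b}$.

Given the bijections of $i_1,\dots,i_{t-1}$, the variable $\Sigma_t$ is the sum of the weights
$$\frac{\rho_{i_tw}(z)}{GR}\prod_{t'<t}p_{t'}(w)$$
over a uniformly random set of triples $(w,z,u)$ of relative size $q^{-s_t}$. Its conditional mean is $\mu=q^{-s_t}\Sigma_{t-1}$. Chernoff's bound remains valid for sampling without replacement [12, Theorem 4]. So if all weights are at most $\mu/\lambda$, a relative deviation above $\eta\le1$ has probability at most $2e^{-\eta^2\lambda/3}$.

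For $t=1$ we may take $\lambda=q^{1-s}GR=q/L\ge b$. For $t\ge2$ we may take $\lambda=b/(2L)$, provided that $\Sigma_{t-1}\ge\frac12q^{-s_1-\dots-s_{t-1}}$ and $\max_wp_1(w)\le1/b$. Take $\eta=1/(2s)$ and use induction on $t$. We obtain $q^s\mathrm Q_X(A)\in[1/2,2]$ for all such $S$ and $A$, except with probability at most
$$(d+s)^sq^s\big(q^se^{-b}+2s\,e^{-b/(24Ls^2)}\big).$$
This is smaller than any prescribed constant when $C_2$ is large.

Coarser dyadic cells are unions of cubes of side $1/q$. Within such a cube, the $S$-marginal is uniform on the core. A finer dyadic cell therefore has mass zero, or has average density equal to $1$ or $2^s$ times that of its cube. So Assumption 3.3 holds with the bounds $1/4$ and $2^sL$.

*Step 3: the public sample.* Let $\mathsf H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Under either $\mathcal A_k$ or $\mathcal B_k$, condition on everything except $\sigma$ and the labels. The labels then have means $\sigma\mu_1,\dots,\sigma\mu_k$ with $|\mu_i|\le a$. With $\sigma'$ an independent copy of $\sigma$, their $\chi^2$ divergence from uniform signs is
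$$\mathbb E\prod_{i\le k}(1+\sigma\sigma'\mu_i^2)-1\le\cosh(ka^2)-1.$$
This is at most $k^2a^4$ when $ka^2\le1$, and $\mathsf H^2\le2$ always. The $Z$'s have the same law under $\mathcal A_k$ and $\mathcal B_k$. The triangle inequality and (L3) therefore give
$$\mathsf H^2(\mathcal A_k,\mathcal B_k)\le8k^2a^4\,\mathbf 1\{k\ge k_0\}\le16a^4\,k(k-1)\cdots(k-k_0+1).$$

Now compare hypotheses $j$ and $0$. The following variables have the same joint law under both: $\omega_{-j}$, and all variables generating the public records other than the pairs $(Z_j,Y)$. Given them, these pairs are independent across the groups $\{W=w\}$. A group of size $k$ has law $\mathcal A_k$ under hypothesis $j$ and $\mathcal B_k$ under hypothesis 0.

The group sizes are binomial, with $k_0$-th factorial moment at most $(n_q/G)^{k_0}$. By subadditivity, the two laws of $(D^{pub},\omega_{-j})$ satisfy
$$\mathrm{TV}^2\le\mathsf H^2\le\frac{16a^4n_q^{k_0}}{G^{k_0-1}}\le16c_1^4.\tag{7}$$

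*Step 4: the private transcript.* Given $\omega_{-j}$, let $\mathcal C_j$ be the finite set of private distributions that can occur under hypothesis $j$ or hypothesis 0. Let $\eta_j(D^{pub},\omega_{-j})$ be the total variation diameter of the corresponding transcript laws.

Fix $D^{pub}$ and all parameters, and let $\mathrm P_0$ be the private distribution under hypothesis 0. It lies in every $\mathcal C_j$. Choose $\mathrm P_j\in\mathcal C_j$ whose transcript law is at distance at least $\eta_j/2$ from that of $\mathrm P_0$.

The function $h_j=d\mathrm P_j/d\mathrm P_0-1$ depends only on $(W,Z_j,Y)$, and $|h_j|\le8L$ by (L1). By (L2), the pair $(W,Y)$ is uniform under every member of $\mathcal C_j$. This is the step that needs the shift. It gives $\mathbb E_{\mathrm P_0}[h_j\mid W,Y]=0$.

Under $\mathrm P_0$, the $Z_j$ are independent given $(W,Y)$. The $h_j$ are therefore orthogonal. Lemma A.5 and Pinsker's inequality yield
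$$\sum_j\eta_j^2\le384L^2N.$$

Under both hypothesis $j$ and hypothesis 0, the law of the transcript given $(D^{pub},\omega_{-j})$ is a mixture over $\mathcal C_j$. The two conditional laws are thus within $\eta_j$ of each other. Let $\delta_j$ be the total variation distance between the two joint laws of $D^{pub}$, $\omega_{-j}$ and the transcript. By (7), $\delta_j\le4c_1^2+\mathbb E_0\eta_j$. Hence
$$\frac1M\sum_j\delta_j\le4c_1^2+20L\sqrt{N/M}.\tag{8}$$

*Step 5: the risk.* Truncation lets us assume $|\hat f|\le a$. Write $\operatorname{osc}$ for the maximum of a vector minus its minimum. With $\hat f$ held fixed, define
$$\hat f_{jw}(z)=\mathbb E_{\mathrm Q_X}[\hat f(X)\mid W=w,Z_j=z],\qquad \Omega_j=\frac1G\sum_w\operatorname{osc}(\hat f_{jw})^2\le4a^2.$$
The statistic $\Omega_j$ depends only on $\hat f$ and $\omega_{-j}$.

The functions $\hat f_{jW}(Z_j)-\mathbb E_{\mathrm Q_X}[\hat f\mid W]$, $j\in[M]$, are projections of $\hat f$ onto mutually orthogonal subspaces of $L_2(\mathrm Q_X)$. By (L1), their squared norms are at least $\Omega_j/(8L)$. Bessel's inequality gives $\sum_j\Omega_j\le8La^2$. Together with (8), this yields
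$$\frac1M\sum_j\mathbb E_j\Omega_j\le a^2\Big(\frac{8L}M+16c_1^2+80L\sqrt{N/M}\Big).\tag{9}$$

Under hypothesis $j$, the law of $X$ given $(W,Z_j)$ is the same for $\mathrm P$ and $\mathrm Q$. Jensen's inequality and $\rho'\ge1/(8L)$ give
$$\|\hat f-f^*\|_{\mathrm P}^2\ge\frac1{16LG}\sum_w\operatorname{osc}(\hat f_{jw}-a\sigma_w\phi_{jw})^2\ge\frac1{16L}\Big(\frac{a^2}{2G}\sum_w\operatorname{osc}(\phi_{jw})^2-\Omega_j\Big).\tag{10}$$

By (L2), $\mathbb E\operatorname{osc}(\phi)^2$ is a positive constant. Choose $c_1$ small and $C_1$ large. Then (9) and (10) show that the risk, averaged over $j$ and the prior, is at least $ca^2$. The loss never exceeds $4a^2$, so for large $C_2$ the exceptional event of Step 2 contributes at most $ca^2/2$. Therefore $\mathfrak R\gtrsim a^2\gtrsim\Lambda^{-4}\psi_{k_0}$. ∎

### B.4 Proof of Theorem 3.6

Write $e=e(\pi)$, $e'=e(\pi')$, $f_i=f^*(X_i)$ and $h=h_{\pi,\pi'}$.

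*The mean.* Put $\Delta u=u(X_2)-u(X_3)$. Integrating out the labels, $X_1$ and $X_4$ gives
$$\mathbb Eh=\mathbb E\big[k_\pi(X_2,X_3)\,w_{\pi'}(X_2)\,w_{\pi'}(X_3)\,\Delta f^*\,\Delta\bar f^*_{\pi'}\big].$$
Substitute $\bar f^*_{\pi'}=f^*-(f^*-\bar f^*_{\pi'})$. By (5), the first resulting term lies in $[2\underline c^3e,\ 2\overline c^3e]$. By (5) and Cauchy–Schwarz, the second has absolute value at most $2\overline c^3\sqrt{ee'}$. Applying this to both orders of the partitions gives
$$\mathbb E(h_{\pi,\pi'}-h_{\pi',\pi})\ge2\underline c^3e-2\overline c^3e'-4\overline c^3\sqrt{ee'}\ge\underline c^3e-Ce'.\tag{11}$$

*The variance.* Let $\kappa$ be the product of the three kernels in (2), so that $|h|\le4\kappa$ and $\mathbb E\kappa\le\overline c^3$.

For nonempty $I$, root the path $1-2-3-4$ at a vertex of $I$. For every other vertex of $I$, bound the kernel joining it to its parent by $K$. Then integrate out the vertices outside $I$, starting with those farthest from the root. Each contributes a factor of at most $\overline c$. Thus $\kappa_I\le\overline c^3K^{|I|-1}$, and
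$$\mathbb Eh_I^2\le16\,\mathbb E\kappa_I^2\lesssim K^{|I|-1}.$$

When $|I|=1$, at least one of the two label differences in (2) involves no record in $I$, and it can be replaced by its conditional mean. This gives
$$|h_I|\le2\,\mathbb E\Big[\kappa\sum_{i=1}^3|f_i-f_{i+1}|\ \Big|\ O_I\Big].$$
Cauchy–Schwarz and (5) then yield $\mathbb Eh_I^2\lesssim\sum_i\mathbb E[\kappa(f_i-f_{i+1})^2]\lesssim e+e'$. The same bounds hold for $h_{\pi',\pi}$.

*The tournament.* Let $\pi^\circ$ minimize $e(\cdot)$ over $\Pi$, and put $\delta=e(\pi^\circ)+\sqrt K/m+K^{3/2}/m^2$. Apply Lemma A.1 to each pair $(\pi,\pi^\circ)$. With the stated probability, every $\hat T(\pi,\pi^\circ)$ differs from the mean of its kernel by at most
$$C\Big(\frac{e(\pi)+e(\pi^\circ)}m+\frac K{m^2}+\frac{K^2}{m^3}+\frac{K^3}{m^4}\Big)^{1/2}\le\frac{\underline c^3}2e(\pi)+C\delta.$$
By (11), $\hat T(\pi,\pi^\circ)\ge\frac12\underline c^3e(\pi)-C\delta$ for every $\pi$. Since $B$ is odd, $\hat T$ is antisymmetric, so $\max_{\pi'}\hat T(\pi^\circ,\pi')\le C\delta$. The definition of $\hat\pi$ now gives
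$$\tfrac12\underline c^3e(\hat\pi)-C\delta\le\hat T(\hat\pi,\pi^\circ)\le\max_{\pi'}\hat T(\pi^\circ,\pi')\le C\delta.\qquad∎$$

### B.5 Proof of Theorem 3.7

Use the public distributions of Section B.3. For $k_0=4$, take the least power of two $L\ge L_0$. Steps 2 and 3 require no relation between $d$ and $N$.

Let $E_j$ be the event that $\hat S$ meets block $j$. By (7), its probability under hypothesis $j$, averaged over $j$, is at most $cd/M+4c_1^2$.

Outside $E_j$, the conditional mean given $(W,Z_j)$ of any admissible $F$ does not depend on $Z_j$. The first inequality in (10), with $\rho$ in place of $\rho'$, gives
$$\inf_F\|F-f^*\|_{\mathrm Q}^2\ge\frac{a^2}{16L}\Big(\frac1G\sum_w\operatorname{osc}(\phi_{jw})^2-4\cdot\mathbf 1_{E_j}\Big).$$
Average over $j$ and the prior, take $c$ and $c_1$ small, and remove the exceptional event of Step 2 as before. ∎

### B.6 Proofs of results in Section A

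**Proof of Lemma A.1.** Two tuples that agree exactly in the positions $I$ contribute covariance $\operatorname{Var}(h_I)$. Such pairs form a fraction at most $m^{-|I|}$ of all pairs. The sum in the lemma therefore bounds the variance of a batch average. By Chebyshev's inequality, each batch violates the claimed bound with probability at most $1/4$. By Hoeffding's inequality, at least half of the batches do so with probability at most $e^{-B/8}$. ∎

**Proof of Lemma A.2.** If $|\nu|\le p$ and $p>0$, then
$$p\,\big|\operatorname{clip}(\hat\nu/\hat p)-\nu/p\big|\le4\big(|\hat\nu-\nu|+|\hat p-p|\big).$$
Indeed, if $|\hat p-p|>p/2$, the left side is at most $2p$. Otherwise $\hat p\ge p/2$, and we use
$$\frac{\hat\nu}{\hat p}-\frac\nu p=\frac{\hat\nu-\nu-(\nu/p)(\hat p-p)}{\hat p}.$$

For private leaves, the $\mathrm P$-approximation error of $\hat\pi$ is at most $\tau e(\hat\pi)$. By the inequality above, the remaining expected error is at most $C\sum_{A:\,p_A>0}1/(Np_A)\lesssim K^2/N$.

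For public leaves, work under $\mathrm Q$. The variances are at most $2\mathrm Q_X(A)/n_q$, so the same argument gives $e(\hat\pi)+CK/n_q$. Passing to $\mathrm P$ costs a factor $\tau$. ∎

**Proof of Lemma A.3.** Write $F_i,f_i,r_i$ for the values of $F,f^*,r$ at $X_i$, and put $\mathcal E=\|r\|_{\mathrm Q}^2$. Then
$$g:=g_{\pi,F}=k_\pi(X_1,X_2)\big[(Y_1-F_1)(Y_2-F_2)-(Y_1-Y_2)(F_1-F_2)+\tfrac12(F_1-F_2)^2\big].$$
The bracket is bounded, so $\mathbb Eg^2\lesssim K$. After averaging over $Y_2$, its absolute value is at most
$$2|r_2|+3|F_1-F_2|\le5\big(|r_1|+|r_2|+|f_1-f_2|\big).$$
Cauchy–Schwarz and (5) give $\mathbb Eg_{\{1\}}^2\lesssim\mathcal E+V(\pi)$. The same holds for $g_{\{2\}}$ by symmetry.

Put $\eta=\underline c/(6\overline c)$. By Lemma A.1, with the stated probability, every $\pi\in\Pi_\ell$ satisfies
$$|\operatorname{med}(g_{\pi,F})-\Gamma(\pi)|\le\eta\big(\mathcal E+V(\pi)\big)+C\sqrt K/m.$$
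Let $\pi^\circ$ minimize $e(\cdot)$. By (6) and regularity,
$$V(\hat\pi)\le\overline c\,\mathcal E-\Gamma(\hat\pi),\qquad V(\pi^\circ)\le\overline c\,e(\pi^\circ),\qquad \Gamma(\pi^\circ)\ge\underline c\,\mathcal E-\overline c\,e(\pi^\circ).$$
Comparing the scores of $\hat\pi$ and $\pi^\circ$ therefore gives
$$(1-\eta)\Gamma(\hat\pi)\ge(\underline c-3\eta\overline c)\,\mathcal E-C\big(e(\pi^\circ)+\sqrt K/m\big).$$
The claim follows because $3\eta\overline c=\underline c/2$. ∎

**Proof of Lemma A.4.** Fix a cell $A$ of positive mass. Put $f_A=\nu_A/p_A$, $v=f_A-F$ and $\lambda=\gamma Kp_A$. Then $\gamma u=\lambda v$ on $A$, and $\lambda\le\tau/4\le1/2$. The decrease in error on $A$ is
$$\int_A(2\lambda rv-\lambda^2v^2)\,d\mathrm P_X\ge\gamma\int_A\big(2rv-\tfrac12v^2\big)\,Kp_A\,d\mathrm P_X.$$
On $A$ we have $Kp_A\,d\mathrm P_X=(1+\zeta)w_\pi\,d\mathrm Q_X$ with $|\zeta|\le t$. Since $2t|rv|\le4t^2r^2+v^2/4$ and $t\le1/2$,
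$$(1+\zeta)\big(2rv-\tfrac12v^2\big)\ge2rv-v^2-4t^2r^2=(1-4t^2)r^2-(f^*-f_A)^2.$$

The density of $\mathrm P_X(\cdot\mid A)$ with respect to $\mathrm Q_X(\cdot\mid A)$ is also within $t$ of 1. By Cauchy–Schwarz, $(f_A-\bar f^*_\pi)^2\le t^2\operatorname{Var}_{\mathrm Q}(f^*\mid A)$ on $A$. Hence
$$\int_A(f^*-f_A)^2\,d\mathrm Q_X\le(1+t^2)\int_A(f^*-\bar f^*_\pi)^2\,d\mathrm Q_X.$$
Summing over cells, the total decrease is at least
$$\gamma\Big[(1-4t^2)\int w_\pi r^2d\mathrm Q_X-(1+t^2)V(\pi)\Big].$$
Substitute (6) and use $w_\pi\le\overline c$. ∎

**Proof of Lemma A.5.** For a transcript $t$, put $g_i=r_i(t\mid\cdot)\big/\int r_i(t\mid o)\,d\mathrm P_0(o)-1$ and $x_{ij}=\int g_ih_j\,d\mathrm P_0$. Privacy gives $|g_i|\le e^\varepsilon-1$ and
$$1+x_{ij}=\frac{\int r_i(t\mid o)\,d\mathrm P_j(o)}{\int r_i(t\mid o)\,d\mathrm P_0(o)}\ge e^{-1}.$$
This ratio is the likelihood ratio obtained by changing only the distribution of holder $i$. So $x_{ij}$ has mean zero under $\mathbb M_0$. Moreover, $d\mathbb M_j/d\mathbb M_0=\prod_i(1+x_{ij})$.

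For $x\ge e^{-1}-1$ we have $-\log(1+x)\le-x+x^2$. Together with Bessel's inequality, this gives
$$\sum_j\mathrm{KL}(\mathbb M_0\|\mathbb M_j)\le\sum_i\mathbb E_{\mathbb M_0}\sum_jx_{ij}^2\le nH(e^\varepsilon-1)^2\le3HN.\qquad∎$$

**Proof of Lemma A.6.** Let $u_k$ be the uniform distribution on the first $k$ letters of $[L]$, and let $u=u_L$. Let $v$ vanish on the first two letters and take the values $\pm1$ equally often on the others. Define
$$\rho^{(0)}=u,\quad \rho^{(1)}=\frac{u_2+u}2,\quad \rho^{(2)}=\frac{3u_8+u}4,\quad \nu=u+\frac{u_2-u}4+\frac v{\sqrt{32L}}.$$
The vectors $u$, $u_2-u$ and $v$ are orthogonal. Their squared norms are $1/L$, $(L-2)/(2L)$ and $L-2$. Hence $\sum_z\nu(z)=1$ and
$$m_2:=\sum_z\nu(z)^2=\sum_z\nu(z)\rho^{(1)}(z)=\frac1L+\frac{L-2}{16L}.$$
Put $m_3=\sum_z\nu(z)^2\rho^{(1)}(z)$. As $L\to\infty$, we have $(m_2,m_3)\to(\frac1{16},\frac1{128})$.

For $i=0,1,2$, the points $\big(\sum_z\rho^{(i)}(z)^2,\ \sum_z\rho^{(i)}(z)^3\big)$ converge to
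$$(0,0),\qquad \big(\tfrac18,\tfrac1{32}\big),\qquad \big(\tfrac9{128},\tfrac{27}{4096}\big).$$
These three points are not collinear. The point $(\frac1{16},\frac1{128})$ is their convex combination with the positive weights $\frac{17}{90},\frac9{90},\frac{64}{90}$. By continuity, for all even $L\ge L_0$ there are positive probabilities $\lambda_0,\lambda_1,\lambda_2$ such that choosing $\rho=\rho^{(i)}$ with probability $\lambda_i$ gives
$$\mathbb E\sum_z\rho(z)^2=m_2,\qquad \mathbb E\sum_z\rho(z)^3=m_3.\tag{12}$$

If $i\ne1$, set $\phi=0$ and $\rho'=\rho$. If $i=1$, set, entrywise,
$$\phi=\frac{c_\phi\,\nu}{\rho^{(1)}},\qquad \rho'=\rho^{(1)}(1-\zeta v),\qquad \zeta=\frac{\sqrt{32L}}{L-2}\le\frac8{\sqrt L},$$
where $c_\phi>0$ is chosen so that $|\phi|\le1$. Finally, apply one uniformly random permutation of $[L]$ to all three vectors.

The vector $\rho'$ sums to one because $\rho^{(1)}$ is constant on the support of $v$. Condition (L1) is immediate. Condition (L2) holds because $\sum_z\nu(z)(1-\zeta v(z))=0$.

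It suffices to check (L3) for $k=3$, since smaller $k$ are marginals. Under $\mathcal A_3$, the probability of $(z_i,y_i)_{i\le3}$ is
$$\tfrac18\,\mathbb E\prod_{i=1}^3\rho(z_i)\big(1+a\sigma y_i\phi(z_i)\big).$$
Under $\mathcal B_3$, each $\phi(z_i)$ is replaced by $\theta$. Odd powers of $\sigma$ have mean zero, and the terms free of $a$ agree. It remains to prove
$$\mathbb E\big[(\rho\phi)\otimes(\rho\phi)\otimes\rho\big]=\mathbb E\theta^2\cdot\mathbb E\big[\rho\otimes\rho\otimes\rho\big],\qquad\text{where }\mathbb E\theta^2=\lambda_1c_\phi^2.$$

Both tensors are invariant under permutations of $[L]$, so their entries depend only on which indices are equal. They are therefore determined by five sums: over all triples, over each of the three sets on which a given two indices agree, and over the diagonal.

After division by $\lambda_1c_\phi^2$, these sums are $1,m_2,m_2,m_2,m_3$ for the left tensor, by the identities for $\nu$. By (12), they are the same for the right tensor. ∎
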